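# Logarithmic Approximation for Trip-Vehicle Assignment with Fixed Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the assignment of $m$ ride requests to $n$ cars in a metric space, where each car takes at most $c$ requests and as many requests as possible must be served. For every fixed $c$ and all $m,n$, we give a randomized polynomial-time $O(\log c)$-approximation for the total driving distance. We show that this order is optimal unless NP $\subseteq$ BPP. When there is a seat for every request, the same upper bound holds for the passengers' total waiting time and for every weighted sum of the two objectives. Earlier ratios grow at least as $\sqrt c$ for distance and as $c$ for waiting time.

## Introduction

A ride-sharing platform holds a batch of requests and knows where its cars are. It must decide who rides with whom, and in which car. Drivers care about the distance they cover, and passengers care about when they arrive. Bei and Zhang (2018) raised both concerns. They gave a 2.5-approximation for total distance when every car takes two requests and the requests exactly fill the seats, and asked what happens when the two numbers differ. Practical systems also put more than two requests in a car. They list the possible trips and then assign trips to cars (Alonso-Mora et al. 2017).

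We ask how well this assignment can be done as a function of the capacity. There are $m$ requests and $n$ cars, and each car takes at most $c$ requests. We treat $c$ as fixed, so the trips can be listed in polynomial time. All constants hidden in approximation ratios are independent of $c$.

For distance, the best published ratios that we know are $O(\sqrt c)$ when $m=cn$ and $O(\min\{c,\sqrt c\log\max\{m,n\}\})$ when $m<cn$ (Zhao, Xiao, and Su 2026). We know of no ratio sublinear in $c$ when $m>cn$, where the platform must also choose whom to serve. For waiting time, meaning the sum of the drop-off times, the best ratio that we know is $c$ (Luo and Spieksma 2020; 2022).

We prove the following.

1. For fixed $c$, total distance has a randomized $O(\log c)$-approximation for all $m$ and $n$ (Theorem 2). Unless NP $\subseteq$ BPP, a ratio of $\Omega(\log c)$ is necessary in each of the cases $m<cn$, $m=cn$ and $m>cn$ (Theorem 1).
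2. For fixed $c$ and $m\le cn$, the same upper bound holds for waiting time and for any nonnegative combination of distance and waiting time (Theorem 2).
3. If $m\le cn$ and each pickup coincides with its drop-off, waiting time has a polynomial-time $O(\log c)$-approximation even when $c$ is part of the input (Corollary 10).

The earlier algorithms run in time polynomial in $c$, whereas $c$ appears in the exponent of our main algorithm's running time. Our constants are large, and we do not improve the ratio for $c=2$.

Covering the requests by trips at a logarithmic loss is easy, but it overbooks the cars. We repair this by handing passengers over from car to car. The main difficulty is to make the logarithmic losses from covering, finding spare seats and handing over add rather than multiply.

## Related Work

For $c=2$, Luo and Spieksma (2020) obtained ratios 2 for distance and $5/3$ for waiting time, and Li, Li, and Lee (2020) treated $m\le 2n$. Larger capacities were studied by Luo and Spieksma (2022), Luo et al. (2022), and Zhao, Xiao, and Su (2026). Martínez Mori and Samaranayake (2021) round the linear program over trips, leaving an expected fraction of at most $1/e$ of the requests unserved. Our booking phase repeats their sampling step.

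In the dial-a-ride problem a car may reuse its seats without limit, so overbooking does not arise (Gupta et al. 2010). When its capacity is part of the input, polylogarithmic ratios are ruled out under the Exponential Time Hypothesis (Zhao and Xiao 2026a).

Limited supply has also been studied in network design. Zhao and Xiao recently gave constant-factor approximations for generalized point-to-point connection (2026b) and for capacitated-cable facility location with hard capacities (2026c). When $m\le cn$, our seating phase solves a problem of the latter kind, and we claim no novelty for that case of the phase. We give our own proof because for $m>cn$ the supplies are requests, whose costs are shared through overlapping trips.

We borrow moat growing from Goemans and Williamson (1995), and the concatenation of routes of doubling length from Blum et al. (1994). Strengthening a linear program by cuts found during rounding follows Carr et al. (2000) and An, Singh, and Svensson (2017).

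## Preliminaries

Let $w$ be a metric on a set $V$ of locations, with zero distances allowed. For a graph $F$, $w(F)$ is its total length. Logarithms have base 2.

**Problem formulation.** Each request $i\in R=[m]$ has a pickup location $s_i$ and a drop-off location $t_i$. Each driver $k\in D=[n]$ starts at $d_k$. The capacity is $c\ge2$.

A *route* $P$ visits $s_i$ before $t_i$ for each of its requests and ends at its last drop-off. Its length is $\mathit{len}(P)$. The drop-off time of a request is the distance traveled until it is dropped off, and $\mathit{wait}(P)$ is the sum of these times. Removing requests and taking shortcuts increases neither the length nor any remaining drop-off time.

A *trip* is a driver $k$ with a route from $d_k$ that serves between 1 and $c$ requests. An *allocation* is a set of trips, with distinct drivers and disjoint request sets, that serves $\min\{m,cn\}$ requests. Given $\lambda\ge0$, we minimize the sum over these trips of
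$$\mathit{cost}(T)=\mathit{len}(T)+\lambda\,\mathit{wait}(T).$$
The optimal value is $OPT$. The case $\lambda=0$ is the objective of Bei and Zhang.

**Remark.** Since $\mathit{len}\le\mathit{wait}$, waiting time alone and every objective with $\lambda>1$ are, after scaling, within a factor 2 of the objective with $\lambda=1$. We therefore assume $\lambda\le1$. For $\lambda=0$, requiring all pickups to precede all drop-offs changes costs by a factor of at most 2, since a route can be driven forward and then backward.

## Hardness of Approximation

**Theorem 1** *There is a constant $\gamma>0$ such that, for every sufficiently large fixed $c$, no randomized polynomial-time algorithm has expected ratio at most $\gamma\log c$ for $\lambda=0$, unless NP $\subseteq$ BPP. This holds under each of the restrictions $m<cn$, $m=cn$ and $m>cn$.*

**Proof** Chlebík and Chlebíková (2008) show that, for every sufficiently large constant $\Delta$, minimum dominating set in graphs of degree less than $\Delta$ is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$. Put $\Delta=\lfloor c^{1/9}\rfloor$, $r=\Delta^6$ and $p=\Delta^8$. Take such a graph, with $\nu$ vertices, closed neighborhoods $\Gamma(u)$ and domination number $\omega\ge\nu/\Delta$.

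*Construction.* Let $N$ be a large constant depending on $c$. Give each vertex $N$ *grids*, each with $r$ row hubs and $r$ column hubs. For each vertex $u$, create $Np$ requests. Each of them independently chooses, for every $v\in\Gamma(u)$, a uniformly random grid of $v$ and a uniformly random row and column of that grid. Let $I$ be the bipartite graph joining requests to their chosen grids.

Delete every request that chose the same grid, row and column as another request. This happens to a given request with probability at most $\Delta^2p/r^2=\Delta^{-2}$. Also delete every request on a cycle of $I$ with at most $2c^2$ edges. The expected number of cycles through $j$ requests is at most $\nu\Delta^{2j}(Np)^jN^{-j}$, which does not depend on $N$. For large $N$, the expected total number of deletions is thus at most $2\nu Np/\Delta^2$. With probability at least $1-2/\Delta$, there are at most $\nu Np/\Delta$ deletions.

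For each surviving request $i$, join a new location $s_i$ to its row hubs and a new location $t_i$ to its column hubs, by edges of length $1/c$. Let $w$ be the shortest-path distance truncated at 1. Place one driver per request at a location $o$ at distance 1 from all others.

*A cheap allocation.* Fix a minimum dominating set, and assign each request to its grid at a vertex of that set. Serving the grids separately takes at most $\omega N+\nu Np/c\le2\omega N$ trips. Each trip visits row hubs and then column hubs, and has length at most $2r+4\le3r$. Hence $OPT\le6\omega Nr$.

*From trips to hubs.* Say that a set $H$ of hubs *misses* a request if the request chose no hub in $H$. We claim that for a trip of length $\ell$ we can find at most $\ell$ hubs that miss at most $\ell$ of its requests.

Let $Y$ consist of the trip's pickup and drop-off locations, together with a shortest path for each hop of length less than 1. The first hop has length 1, so $Y$ has at most $\ell$ components. It has fewer than $2c^2$ edges.

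Map $Y$ into $I$ by sending $s_i$ and $t_i$ to $i$, and each hub to its grid. The image is a forest, which we root. Adjacent edges of $Y$ have distinct images, so each component of $Y$ maps isomorphically onto a subtree. Call its vertex whose image is nearest the root its *top*. Let $H$ be the set of hubs that are tops.

Consider a request $i$ of the trip such that neither $s_i$ nor $t_i$ is a top. Then $Y$ joins $s_i$ and $t_i$ to the row and column hubs of $i$ in its parent grid. If neither hub were a top, the parent of that grid would be another request with the same grid, row and column. Such requests were deleted. So $H$ does not miss $i$, and the claim follows.

*From hubs to a dominating set.* For any hub set $H$, let $\alpha_v$ be the probability that a random choice at $v$ includes a hub of $H$. Then $\sum_v\alpha_v\le|H|/(Nr)$. Before the deletions, the expected number of requests missed by $H$ is $Np\,\Phi$, where
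$$\Phi=\sum_u\prod_{v\in\Gamma(u)}(1-\alpha_v).$$
By Hoeffding's inequality, the actual number is below $Np(\Phi-\nu/\Delta)$ with probability at most $e^{-2\nu Nr}$. There are $4^{\nu Nr}$ hub sets, so with high probability this happens for none of them.

By the claim, an allocation of cost $C$ yields a set $H$ of at most $C$ hubs that misses at most $C$ surviving requests. Thus $\Phi\le C/(Np)+2\nu/\Delta$. Choose each vertex $v$ independently with probability $\alpha_v$, and add all undominated vertices. The result is a dominating set of expected size
$$\sum_v\alpha_v+\Phi\le\frac{2C}{Nr}+2\omega\le\Big(12\,\frac{C}{OPT}+2\Big)\omega .$$
For small $\gamma$, Markov's inequality and the cited hardness prove the theorem for $m<cn$.

To obtain $m=cn$, add requests with $s_i=t_i=o$. To obtain $m>cn$, add one more request, so distant that serving it costs more than serving all the original requests separately. $\square$

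## Algorithm

From now on, assume that $m\le cn$ or $\lambda=0$. The algorithm solves a linear program and then runs three phases. *Seating* selects the requests and gives each a provisional seat. *Booking* builds good routes but ignores the capacity. *Handover* uses the provisional seats to remove the overbooking.

Let $Q=\min\{\lceil c/8\rceil,\lceil1/\lambda\rceil\}$, with $1/0=\infty$. Since $\mathit{wait}(T)\le c\cdot\mathit{len}(T)$ for every trip $T$, we have
$$\lambda Q\le2,\qquad Q-1<c/8,\qquad \mathit{wait}(T)/Q\le8\,\mathit{cost}(T).\tag{1}$$

**The trip program.** There is a variable $z_T\ge0$ for each trip. Write $z(i)=\sum_{T\ni i}z_T$. For a budget $Z$, we require
$$\sum_{T\text{ of driver }k}z_T\le1,\qquad z(i)\le1,\qquad\sum_Tz_T\,\mathit{cost}(T)\le Z\tag{2}$$
for all $k$ and $i$, with $z(i)=1$ if $m\le cn$.

This program alone is too weak. Put one car and both ends of $c+1$ requests at one location, and a second car at distance 1. The optimal distance is 1, but (2) is feasible with $Z=1/c$. We therefore add constraints that depend on $z$.

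**Cores.** View drivers and requests as points located at $d_k$ and $s_i$. A trip $T$ of driver $k$ with pickup order $i_1,i_2,\dots$ puts weight $z_T$ on each edge of the path $k,i_1,i_2,\dots$. It also puts weight $z_T/Q$ on each edge $\{k,i_j\}$. Let $x_e$ be the total weight on edge $e$. By (1), $\sum_ew(e)x_e\le9Z$.

For $S\subseteq D\cup R$, let $\xi(S)$ be the weight of the edges with exactly one end in $S$. This is a linear function of $z$. Fix $\varepsilon=1/256$, and call request $i$ *rare* if $\xi(\{i\})<\varepsilon$. We have $z(i)\le\xi(\{i\})\le3z(i)$. So rare requests exist only when $m>cn$, and every other request has $z(i)\ge\varepsilon/3$.

Lemma 4 below gives a laminar family $\mathcal S$ that covers $D\cup R$ and has $\xi(S)<\varepsilon$ for all its members. The *core* $K_S$ consists of the points of $S$ that lie in no smaller member. The cores partition the points. Each $K_S$ lies on a *core tree* of length $\ell_S$, and each rare request is a core by itself.

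**Links.** Give each driver $c$ seats, located at that driver's point. If $m\le cn$, call the requests *demands* and the seats *supplies*. If $m>cn$, exchange the two names. A *seating* matches every demand to a distinct supply.

Let $\beta_S$ be the number of supplies minus the number of demands in $K_S$. The truncated surplus and deficit are
$$\sigma_S=\min\{Q,\max\{\beta_S,0\}\},\qquad\kappa_S=\min\{Q,\max\{-\beta_S,0\}\}.$$

A *link* $L$ consists of a set $L^-$ of demands and a set $L^+$ of supplies, with $1\le|L^-|=|L^+|\le Q$ and $|L^+\cap K_S|\le\sigma_S$ for all $S$. Its tree is a minimum spanning tree on the locations of its members and the drop-off locations of its rare requests. The length of this tree is $\ell(L)$.

The *link system* has three kinds of nonnegative variables: $y_L$ for each link, $g_{ab}$ for each demand $a$ and supply $b$ in the same core, and $e_a$ for each demand. Write $y(a)=\sum_{L:a\in L^-}y_L$. The constraints, for all $a$, $b$ and $S\in\mathcal S$, are
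$$\sum_bg_{ab}+y(a)+e_a=1,\qquad\sum_ag_{ab}\le1,\tag{3}$$
$$\sum_{a\in K_S}e_a\le Q\,\xi(S),\tag{4}$$
$$\sum_Ly_L\,|L^+\cap K_S|\le\sigma_S\,\xi(S),\tag{5}$$
$$\sum_Ly_L\min\{\kappa_S,|L^-\cap K_S|\}\ge\kappa_S(1-\xi(S)),\tag{6}$$
$$\frac1Q\sum_{a,b}w(a,b)g_{ab}+\sum_Ly_L\ell(L)\le50\Big(Z+\sum_S\ell_S(1+\xi(S))\Big).\tag{7}$$
By (5), links use only a small part of each surplus. This slack is what allows us to sample them.

**Algorithm 1** Allocation

*Input:* A metric, requests, drivers, $c$ and $\lambda$, with $m\le cn$ or $\lambda=0$.
*Output:* An allocation.

1. Use the ellipsoid method to find $Z\le2\,OPT$ and a solution $z$ of (2) whose link system is feasible.
2. Sample links in $256\lceil\log c\rceil$ rounds, and compute a minimum-cost seating (Lemma 6).
3. Sample trips from $z$ until every non-rare request is booked (Lemma 7). Book the seated rare requests along their links, and remove unseated requests.
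4. Hand requests over until no driver has more than $c$, and merge each driver's routes (Lemma 9).

## Analysis

**Theorem 2** *Fix $c\ge2$. On any input with $m\le cn$ or $\lambda=0$, Algorithm 1 runs in expected polynomial time and outputs an allocation of expected cost $O(\log c)\cdot OPT$.*

We start with two tools. The first extends the averaging argument in Lemma 4 of Bei and Zhang (2018).

**Lemma 3** *Suppose that a set of nonnegatively weighted items is partitioned in two ways into blocks of size $Q$. In polynomial time we can select representatives, exactly one in each block of each partition, that carry at most a $1/Q$ fraction of the total weight.*

**Proof** The items are the edges of a $Q$-regular bipartite multigraph on the blocks. By König's theorem it splits into $Q$ perfect matchings. Take the lightest. $\square$

**Lemma 4** *Given a solution of (2), we can find in polynomial time a laminar family $\mathcal S$ that covers $D\cup R$, contains $\{i\}$ for each rare request $i$, and has $\xi(S)<\varepsilon$ for every member. We also obtain trees containing the cores, with $\sum_S\ell_S\le18Z/\varepsilon$.*

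**Proof** Grow a forest, starting from singleton components. Call a component $C$ active if $\xi(C)\ge\varepsilon$, and raise a variable $u_C$ at unit rate for each active component. When an edge $e$ between two components satisfies $\sum_{C:\,e\text{ leaves }C}u_C=w(e)$, add it to the forest. Stop when no component is active. Then
$$\varepsilon\sum_Cu_C\le\sum_Cu_C\,\xi(C)\le\sum_ew(e)x_e\le9Z.$$

Let $\mathcal S$ initially consist of the final components. While some set $C$ that was once an inactive component has exactly one forest edge leaving it, delete that edge and add $C$ to $\mathcal S$. The components ever formed are laminar, and each induces a subtree of the original forest. The deletion therefore splits a current tree $K$ into $K\cap C$ and $K\setminus C$. By induction, the remaining trees span exactly the cores.

Now contract the components present at any moment of the growth. The undeleted edges between them form a forest with no inactive leaf, so the active components have average degree at most 2. Integrating over time bounds the total length of the trees by $2\sum_Cu_C$.

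Finally, add the rare singletons to $\mathcal S$, with trivial trees. The other cores only shrink, and they keep their trees. $\square$

The next lemma shows that the link system cuts off no good allocation.

**Lemma 5** *Fix the rare requests, the family $\mathcal S$ and the core trees obtained from some solution of (2). If $\xi$ is evaluated at the incidence vector of an allocation of cost at most $Z$, then the link system is feasible.*

**Proof** The allocation gives a seating whose pairs have total length at most $8QZ$, by (1). A set $S$ separates at most $Q\xi(S)$ pairs, and it separates none unless $\xi(S)\ge1$. Let $H$ be the union of the allocation's routes and the core trees. Each pair lies within one component of $H$.

*Exchanges.* Call a supply in $K_S$ *exported* if it is matched outside $S$. Process $\mathcal S$ from smaller sets to larger ones. While $K_S$ contains an exported supply $b$, matched to $a'$, and a demand $a$ matched to some $b'\notin K_S$, replace these two pairs by $(a,b)$ and $(a',b')$.

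Pairs stay within components of $H$. No member of $\mathcal S$ separates $a$ from $b$, so no member separates more pairs than before. There are at most $Q\xi(S)$ exchanges at $S$, and each adds at most $2\ell_S$ to the total length. The final total length $W$ thus satisfies
$$W/Q\le8Z+2\sum_S\ell_S\,\xi(S).$$

Once $S$ is processed, either $K_S$ exports nothing or all its demands are matched inside it. So it exports at most $\max\{\beta_S,0\}$ supplies. Later exchanges take place at cores disjoint from $S$, so they change the partner of a supply in $K_S$ only if it is already exported. Together with the bounds on separated pairs, this shows that $K_S$ finally exports at most $\sigma_S\xi(S)$ supplies.

Consider a final pair $(a,b)$ with $a\in K_S$. If $b\in K_S$, set $g_{ab}=1$. If $b\notin S$, set $e_a=1$, which respects (4). Otherwise call the pair *upward*. The supply of an upward pair is exported from its own core.

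*Forming links.* Treat each component of $H$ separately. Put fewer than $Q$ of its upward pairs into one link, so that the number remaining is divisible by $Q$. Take a closed walk that traverses each edge of the component twice.

List the remaining pairs by the first appearance of their demands on the walk, and cut the list into blocks of size $Q$. Do the same for their supplies. In this second list, place each rare request at the location of the driver who serves it in the allocation, and keep the rare requests of each trip consecutive.

Apply Lemma 3, with the lengths of the pairs as weights. Each representative defines a link, made of the demands of its first block and the supplies of its second block. Set $y_L=1$ for all links formed.

These links partition the demands and the supplies of the upward pairs. The bounds on exports show that they are valid links, and that (3) and (5) hold. Constraint (6) is trivial if $\xi(S)\ge1$. Otherwise $S$ separates no pair, so at least $\kappa_S$ demands of $K_S$ are in upward pairs, and (6) follows.

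*Cost.* A block is connected by its stretch of the walk, together with the routes serving its rare requests. If rare requests exist, then $\lambda=0$ and $c\le8Q$, so a route is needed by at most 9 blocks. The first link of a component is connected by the component itself. Hence the links have connecting graphs of total length at most $5w(H)+9Z+W_{\rm up}/Q$, where $W_{\rm up}$ is the total length of the upward pairs.

Passing to minimum spanning trees at most doubles this amount. The left side of (7) is therefore at most $10w(H)+18Z+2W/Q$. Since $w(H)\le Z+\sum_S\ell_S$, constraint (7) holds. $\square$

We now round the link system. The last bound in the following lemma has no logarithmic factor, which matters because the handover phase multiplies it by one.

**Lemma 6** *Given solutions of (2) and of its link system, we can find the following in randomized polynomial time: a set $U$ of $\min\{m,cn\}$ requests; a map $\pi:U\to D$ giving each driver at most $c$ requests; a graph $F$ connecting $s_i$ to $d_{\pi(i)}$ for all $i\in U$; and trips of total length $X$ covering the rare requests of $U$. They satisfy*
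$$\mathbb E[w(F)+X]=O(Z\log c),\qquad\mathbb E\Big[\frac1Q\sum_{i\in U}w(s_i,d_{\pi(i)})\Big]=O(Z).$$

**Proof** By Lemma 4, the right side of (7) is $O(Z)$.

*Packets.* Call a core *heavy* if the values $y(a)$ of its demands sum to at least $Q$, and *light* otherwise. Partition the demands of a heavy core into *packets*, consecutive along a tour of its tree, each with total $y(a)$ between $Q$ and $3Q$. Give each such packet $p$ the quota $q_p=Q$. In a light core with $\kappa_S>0$, all demands form one packet, with quota $q_p=\kappa_S$. The diameters of all packets sum to at most $2\sum_S\ell_S$.

Put $u_{Lp}=\min\{q_p,|L^-\cap p|\}$ and $\mu_p=\sum_Ly_Lu_{Lp}$. Then $\mu_p\ge q_p/2$, by construction for heavy cores and by (6) for light ones.

*Sampling.* Let $\Lambda=256\lceil\log c\rceil$. In each of $\Lambda$ rounds, take a copy of each link $L$ independently with probability $y_L$. Call $K_S$ *overloaded* if the sum of $|L^+\cap K_S|$ over the copies exceeds $7\varepsilon\Lambda\sigma_S$. A copy *survives* if its supplies meet no overloaded core.

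Condition on one copy being taken, and let $K_S$ meet its supplies. This copy contributes at most $\sigma_S\le\varepsilon\Lambda\sigma_S$. The others contribute independent terms in $[0,\sigma_S]$, whose total mean is at most $\varepsilon\Lambda\sigma_S$ by (5). The Chernoff bound shows that $K_S$ is overloaded with conditional probability at most $2^{-6\varepsilon\Lambda}\le c^{-6}$. So the copy is lost with probability at most $c^{-5}$.

A packet *fails* if the sum of $u_{Lp}$ over surviving copies is less than $\Lambda\mu_p/4$. The sum over all copies is below $\Lambda\mu_p/2$ with probability at most $e^{-\Lambda/16}$, by the Chernoff bound. The lost part exceeds $\Lambda\mu_p/4$ with probability at most $4c^{-5}$, by Markov's inequality. Thus each packet fails with probability at most $1/c$.

*A fractional seating.* If $p$ does not fail, each surviving copy of $L$ offers it $32u_{Lp}/\Lambda$ units of supply. If $p$ fails, every link $L$ offers it $8y_Lu_{Lp}$ units. In both cases $p$ is offered at least $8\mu_p\ge4q_p$ units. Spread each offer evenly over $L^+$. The total offered from $K_S$ is at most $(224+8)\varepsilon\sigma_S\le\sigma_S$.

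Start with the fractional matching $g$. In a heavy core, each packet still needs at most $4Q$ units, by (3) and (4), and takes them from its offers. A light core still needs less than $2Q$ units. It first uses its own free supply. This leaves a need of $\max\{-\beta_S,0\}\le2\kappa_S$, which it takes from its offers.

After its own demands are served, a core with $\beta_S>0$ has at least $\beta_S\ge\sigma_S$ units of free supply. We can therefore realize all accepted offers by moving them, within their core, onto free supply. This gives a fractional seating for every outcome of the sampling.

*An integral seating.* Say that $L$ *serves* a pair $(a,b)$ if $L^-$ meets the core of $a$ and $L^+$ meets the core of $b$. The *surcharge* of the pair is zero if $a$ and $b$ share a core or a sampled link serves the pair. Otherwise it is the least $\ell(L)$ over links serving the pair, or $\infty$ if there is none. Let each pair cost $w(a,b)/Q$ plus its surcharge.

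The expected cost of our fractional seating has four parts.

- The matching $g$ contributes $O(Z)$, by (7).
- Travel within cores and packets contributes $O(\sum_S\ell_S)$, since $O(Q)$ units move within each.
- Travel within links contributes at most $40\sum_Ly_L\ell(L)$.
- Surcharges arise only at failed packets, and contribute at most $(8Q/c)\sum_Ly_L\ell(L)$.

The total is $O(Z)$. By the integrality of bipartite matching, a minimum-cost seating costs no more. It defines $U$ and $\pi$.

Buy all sampled links, and a cheapest serving link for each matched pair that still needs one. Let $F$ consist of their trees and the core trees. The sampled links have expected total length at most $\Lambda\sum_Ly_L\ell(L)=O(Z\log c)$, and the surcharges pay for the other links.

A rare request of $U$ is a core by itself, so it belongs to a bought link $L$. That link also contains a seat. The driver of this seat can serve all rare requests of $L$ by touring its tree twice, at length at most $4\ell(L)$. This bounds $X$. $\square$

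A *booking* $\mathcal P$ of a request set is a family of routes $P_{kj}$, for $k\in D$ and $j\ge1$, that partition the set. Route $P_{kj}$ starts at $d_k$ and may serve any number of requests, including none. Driver $k$ is the *home* $h(i)$ of these requests. We write $\mathit{len}(\mathcal P)$ and $\mathit{wait}(\mathcal P)$ for the sums over the routes, and put
$$\mathit{wait}^*(\mathcal P)=\sum_{k,j}j^2\,\mathit{wait}(P_{kj}).$$

**Lemma 7** *Given a solution of (2), we can find in expected polynomial time a booking $\mathcal P$ of the non-rare requests, whose nonempty routes are trips, such that*
$$\mathbb E[\mathit{len}(\mathcal P)]=O(Z\log c),\qquad\mathbb E\Big[\lambda\,\mathit{wait}^*(\mathcal P)+\frac1Q\sum_iw(s_i,d_{h(i)})\Big]=O(Z).$$

**Proof** In round $j$, each driver $k$ independently draws at most one of its trips, choosing $T$ with probability $z_T$. Book each non-rare request in the first round in which it appears, breaking ties arbitrarily. Let $P_{kj}$ be the drawn trip restricted to the requests booked on it.

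A non-rare request is still unbooked before round $j$ with probability at most $\theta^{j-1}$, where $\theta=e^{-\varepsilon/3}$. This event is independent of round $j$. So the expected number of rounds is $O(\log(m+1))$, and
$$\mathbb E[\mathit{len}(\mathcal P)]\le\sum_Tz_T\,\mathit{len}(T)\sum_j\min\{1,c\theta^{j-1}\}=O(Z\log c).$$
The distance $w(s_i,d_{h(i)})$ is at most the drop-off time of $i$. By (1), the second expectation is therefore at most $9Z\sum_jj^2\theta^{j-1}=O(Z)$. $\square$

The handover phase needs a way to merge routes without long delays.

**Lemma 8** *Let routes $P_1,P_2,\dots$ have a common start and disjoint request sets, and let $a_j>0$ satisfy $\sum_j1/a_j\le1$. There is one route from that start serving all their requests, of length at most $8\sum_j\mathit{len}(P_j)$, in which the drop-off times of $P_j$ grow by a factor of at most $8a_j$.*

**Proof** First serve the requests with drop-off time zero. For each integer $e$ such that $P_j$ has drop-off times in $(2^{e-1},2^e]$, form an excursion that follows $P_j$, serves only those requests, and returns. Its length is at most $2^{e+1}$. Summing over $e$ gives the length bound.

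Perform the excursions in increasing order of $a_j2^e$. Excursion $(j,e)$ ends by time $\sum_{j'}4a_j2^e/a_{j'}\le4a_j2^e$, which gives the time bound. $\square$

The next lemma removes the overbooking. A car with many free seats cannot collect passengers from many homes without delaying them. It therefore collects from only a few overbooked cars, taking more than their excess, and those cars collect from others in turn.

**Lemma 9** *Let $\pi:U\to D$ give each driver at most $c$ requests, let $F$ connect $s_i$ to $d_{\pi(i)}$ for all $i\in U$, and let $\mathcal P$ be a booking of $U$. Put $W=\sum_{i\in U}w(d_{h(i)},d_{\pi(i)})$. In time polynomial in the input size and $c$, we can serve $U$ by trips of distinct drivers with total cost*
$$O\Big(w(F)+\mathit{len}(\mathcal P)+\frac{\mathit{wait}(\mathcal P)}Q+\lambda\,\mathit{wait}^*(\mathcal P)+\frac WQ\log\frac{2c}Q\Big).$$

**Proof** Driver $k$ initially holds the requests with home $k$ and $c-|\pi^{-1}(k)|$ dummy requests, which need no service. We will leave exactly $c$ requests with every driver.

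*Rounding to multiples of $Q$.* Let $H$ be the union of $F$ and the booked routes. For each $i$, the drivers $h(i)$ and $\pi(i)$ lie in one component of $H$. Order the drivers of each component along a tour. The distances between consecutive drivers sum to some $\Theta\le2w(F)+2\mathit{len}(\mathcal P)$.

In each component, list the real requests once by $h$ and once by $\pi$. Pad both lists to a multiple of $Q$ with items whose $h$ and $\pi$ are the last driver. Cut the lists into blocks of size $Q$, and apply Lemma 3 with weights $w(d_{h(i)},d_{\pi(i)})$. For each representative $i$, send $Q$ units of flow from $h(i)$ to $\pi(i)$. This flow costs at most $W$. Let $\rho_k$ be its net outflow at $k$.

Let $\varphi_j$ be the sum of $|h^{-1}(k)|-|\pi^{-1}(k)|-\rho_k$ over the first $j$ drivers of a component. The sum over the whole component is zero. In either list, the size of a prefix differs from $Q$ times its number of representatives by at most $Q-1$. Hence
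$$|\varphi_j|\le2(Q-1)<c/4.$$
If requests move with net outflows $\rho$, the $j$th driver $k$ is left with $c_k=c+\varphi_j-\varphi_{j-1}$ requests. In particular, $c/2<c_k<3c/2$.

*Reducing in-degrees.* Call $k$ a source if $\rho_k>0$ and a sink if $\rho_k<0$. Take an extreme optimal solution of the transportation problem from sources to sinks. It costs at most $W$, its values are multiples of $Q$, and its support is a forest. Root this forest.

The children of a sink $k$ send it at most $-\rho_k\le c_k<3c/2$ units in total. Split them into groups, starting a new group whenever the next child would bring the group's total above $c/2$. Any two consecutive groups send more than $c/2$, so there are at most five groups. Each group either has one member or sends at most $c/2$ units.

Arrange each group in a balanced binary heap, with members nearer to $k$ placed higher, and attach its root to $k$. Reroute each member's flow up the heap. The flow of a member $v$ now uses at most $\log(2c/Q)$ arcs, each of length at most $2w(d_v,d_k)$. The new flow therefore costs
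$$W'\le2W\log(2c/Q).$$

A sink has at most six incoming arcs and no outgoing arc. A source $k$ belongs to at most one heap, so it has at most two incoming arcs, carrying at most $c/2<c_k$ units. Its outflow is thus at most $\rho_k+c_k$, the number of requests it initially holds. So every driver can fill its outgoing arcs with its own requests, and no request travels on two arcs.

*Moving requests.* Sort the requests of each booked route by decreasing drop-off time, and cut them into *parcels* of size $Q$, the last possibly smaller. The length of a parcel is its largest drop-off time. Except in the first parcel, this is at most the average drop-off time in the preceding parcel. The parcels therefore have total length at most $\mathit{len}(\mathcal P)+\mathit{wait}(\mathcal P)/Q$.

Each driver lists its requests parcel by parcel, followed by its dummies. It sends consecutive runs of this list along its outgoing arcs and keeps the remainder. Each run sent has at least $Q$ requests, so each parcel is now held by at most two drivers. Each driver holds requests from at most seven homes.

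Next, simultaneously for all $j$, the $j$th driver passes $\varphi_j$ requests to its successor, or receives $-\varphi_j$ from it if $\varphi_j<0$. This is possible because driver $k$ gives away fewer than $c/2<c_k$ requests. Every driver now holds exactly $c$ requests, from at most 21 homes. Every parcel is held by at most six drivers. Discard the dummies.

*Building trips.* Consider a driver $k$ and a home $h$ of some of its requests. Restrict the routes $P_{hj}$ to these requests, and merge them by Lemma 8 with $a_j=2j^2$. Prefix the result by the drive from $d_k$ to $d_h$. Then merge the at most 21 routes of driver $k$ by Lemma 8, with all weights equal to 21.

Each arc carries at least $Q$ units, so the arcs have total length at most $W'/Q$. Each drive from $d_k$ to $d_h$ is bounded by at most one arc and one step between consecutive drivers, and each arc or step is charged $O(1)$ times. A restricted route is no longer than the longest parcel it meets. The total length is therefore
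$$O\big(W'/Q+\Theta+\mathit{len}(\mathcal P)+\mathit{wait}(\mathcal P)/Q\big).$$

The distances from the requests' homes to their final drivers sum to at most $W'+2Q\Theta$. The total waiting time is therefore $O(\mathit{wait}^*(\mathcal P)+W'+Q\Theta)$. Since $\lambda\le2/Q$, the lemma follows. $\square$

We can now combine the three phases.

**Proof** [of Theorem 2] For fixed $c$, there are polynomially many trips and links. Fix a budget $Z$, and run the ellipsoid method on the convex hull of the allocations of cost at most $Z$. At a query point $z$, first check (2). If it holds, apply Lemma 4 and solve the link system. Stop if the system is feasible.

Otherwise, keep the rare requests, the family and the trees fixed. The link system then depends on $z$ only through its right-hand sides, which are affine in $z$. Farkas' lemma gives a linear inequality that the query point violates. By Lemma 5, every allocation of cost at most $Z$ satisfies it. Choosing the multipliers on an extreme ray bounds its encoding length by a polynomial in the input size, independently of the query point.

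In polynomial time, the method thus either stops at a suitable $z$ or shows that $Z<OPT$ (Grötschel, Lovász, and Schrijver 1988). Try $Z=0$, then the least positive trip cost, and keep doubling. The first success has $Z\le2\,OPT$.

Apply Lemmas 6 and 7, and restrict the booking to $U$. The booked routes are trips, so (1) gives
$$\mathit{wait}(\mathcal P)/Q\le8\,\mathit{len}(\mathcal P)+8\lambda\,\mathit{wait}^*(\mathcal P).$$
The triangle inequality gives
$$W\le\sum_{i\in U}w(s_i,d_{\pi(i)})+\sum_{i\in U}w(s_i,d_{h(i)}).$$

If $m\le cn$, no request is rare, and $\mathbb E[W/Q]=O(Z)$. Every term in Lemma 9 then has expectation $O(Z\log c)$.

If $m>cn$, append the trips of Lemma 6 to the booking, keeping each rare request of $U$ on just one of them. The expected total length remains $O(Z\log c)$. Here $\lambda=0$, so $\log(2c/Q)\le4$ and
$$\frac1Q\sum_{i\in U}w(s_i,d_{h(i)})\le\frac{\mathit{wait}(\mathcal P)}Q\le8\,\mathit{len}(\mathcal P).$$
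Again every term in Lemma 9 has expectation $O(Z\log c)$. $\square$

Lemma 9 does not enumerate trips, so it also applies to large capacities.

**Corollary 10** *Suppose that $m\le cn$ and $s_i=t_i$ for every request. Then total waiting time has a polynomial-time $O(\log c)$-approximation, with $c\ge2$ part of the input.*

**Proof** Without the capacity, this is the multi-depot minimum latency problem, which has a polynomial-time constant-factor approximation in every metric (Post and Swamy 2015). That solution is feasible if $c\ge m$. Otherwise, use it as a booking with one route per driver.

Let $\pi$ minimize $\sum_iw(s_i,d_{\pi(i)})$ subject to the capacity, and let $F$ consist of the corresponding edges. This sum is at most the optimal waiting time. Hence $w(F)$, $W$ and $\mathit{wait}(\mathcal P)$ are all within a constant factor of it. Apply Lemma 9 with $\lambda=Q=1$. $\square$

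**Remark.** The logarithm in Lemma 9 is necessary. Take $c+1$ locations at mutual distance 1, with one car at each. Put $c+1$ requests with $s_i=t_i$ at every location except one, the root. Booking all requests locally costs nothing, and we can take $W=w(F)=c$.

In any allocation, send one unit of flow from $u$ to $v\ne u$ for each request at $v$ served by the car from $u$. That request waits at least $j$ if $v$ is the $j$th other location this car visits. Label the arc with $j$. The flow contains unit paths from the root to all $c$ other locations. A path is determined by its labels, and fewer than $2^t$ nonempty label sequences have sum at most $t$. So the total waiting time is $\Omega(c\log c)$.

On this instance, (2) has a solution with waiting time $c$: the root's car takes $c$ random requests from one random location. Conversely, any solution of (2) with $m\le cn$ gives a fractional seating whose length is at most its waiting time. A shortest seating, together with Lemmas 7 and 9, then rounds it at a loss of $O(\log c)$. For waiting time with $m\le cn$, the integrality gap of the trip program is therefore $\Theta(\log c)$.

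## Concluding Remarks and Open Questions

For fixed capacity $c$, the best polynomial-time ratio for total distance is $\Theta(\log c)$, assuming NP $\not\subseteq$ BPP. This holds whether seats are scarce, plentiful or exactly sufficient. When all requests can be served, accounting for waiting time keeps the ratio at $O(\log c)$.

Our hardness result concerns distance only. Waiting time alone may admit a constant ratio, although the remark above shows that the trip program cannot certify one. We also leave open waiting time when $m>cn$. Finally, we have run no experiments, and an algorithm that avoids the ellipsoid method would be needed for practical use.
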